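# Minimax rates faster than 1/n for smooth convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless learning with an arbitrary smooth convex loss in a Hilbert space, where the worst-case risk from $n$ samples is of order $1/n$. We show that faster rates are governed by the integrability of the Lagrange multiplier of the minimum-norm solution. If the multiplier is bounded in $L^q$, $1\le q\le\infty$, and the capacity parameter is $\alpha\ge1$, the minimax risk has exact order $n^{-3+2/q+(1-2/q)_+/\alpha}$. The minimum-norm interpolator, averaged over sample sizes, attains this rate with no tuning and no logarithmic factor. For the squared loss with bounded features and $q>2$, our condition is strictly weaker than the source condition under which Kahalé obtained the same exponent. The main tool is a dimension-free version of the fact that a convex program in $\mathbb R^d$ has at most $d$ support constraints. We also prove penalty-free oracle inequalities for one pass of regularized stochastic gradient descent, with or without noise. Without regularization, the rate can remain $1/n$ for every schedule of stable step sizes and batch sizes.

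**Keywords:** interpolation, smooth convex loss, Lagrange multiplier, minimax rate, stochastic gradient descent

## 1 Introduction

How quickly can a model be learned when it is able to fit the data exactly? Let $\mathcal H$ be a separable real Hilbert space, let $z$ be a random example, and let $f(\theta,z)\ge0$ be a loss that is convex and smooth in $\theta\in\mathcal H$. We wish to make $L(\theta):=E[f(\theta,z)]$ small using independent copies $z_1,\dots,z_n$ of $z$. The problem is *noiseless* if $L$ vanishes somewhere.

For noiseless problems, Srebro, Sridharan and Tewari (2010) show that stochastic gradient descent (SGD) has risk $O(1/n)$. This is optimal when only the norm of a solution is bounded (see also Woodworth and Srebro 2021). Recent work obtains this rate for the last iterate, up to logarithms (Schliserman and Koren 2026), and with high probability (Galli, Parletta and Paudice 2026). Faster rates are usually derived from strong convexity or a similar growth condition (e.g., Needell, Srebro and Ward 2016). Such conditions typically fail in infinite dimension.

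Much more is known for the squared loss. Under a source condition with parameter $r<1/2$ and a regularity condition on the features, Berthier, Bach and Gaillard (2020) and Varre, Pillaud-Vivien and Flammarion (2021) obtain the rate $n^{-2r-1}$ for SGD. Kahalé (2026) introduces SGD with initial regularization (SGDIR). Up to a factor $\log^2n$, he proves the rate $n^{-2r-1}$ for $r\le1/2$, and the rate $n^{-2r-1+(2r-1)/\alpha}$ for $1/2\le r\le1$, where $\alpha$ is the capacity parameter. He asks whether the analysis extends to other losses. The obstacle is that both the assumptions and the proofs are expressed through a constant Hessian, which other losses do not have.

### 1.1 Contributions

We analyze three estimators. The *minimum-norm interpolator* is
$$\hat\theta_t:=\arg\min\{\|\theta\|:\ f(\theta,z_i)=0\text{ for }1\le i\le t\}.$$
SGDIR starts at $\theta_0=0$ and, for a step size $\gamma>0$, a parameter $\Lambda>0$ and an integer $m$, follows
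$$\theta_{t+1}=(1-\gamma\Lambda\mathbf 1(t<m))\theta_t-\gamma\nabla f(\theta_t,z_{t+1}).\tag{1}$$
SGD with *decaying regularization* needs no horizon. It starts at $\eta_1=0$ and follows
$$\eta_{t+1}=\frac{t^2}{(t+1)^2}\big(\eta_t-\gamma\nabla f(\eta_t,z_t)\big),\qquad \bar\eta_m:=\frac{\sum_{t=1}^m t^2\eta_t}{\sum_{t=1}^m t^2}.\tag{2}$$
Throughout, $N$ is uniform on $\{m,\dots,2m-1\}$ and independent of the data. By convexity, our risk bounds for $\hat\theta_N$ and $\theta_N$ also hold for the corresponding averages.

1. We replace the source condition by a bound on the $q$-th moment of a Lagrange multiplier, which makes sense for every convex loss. For all $q\in[1,\infty]$ and $\alpha\ge1$, we prove that the noiseless minimax risk has exact order
$$n^{-3+\frac2q+\frac1\alpha\left(1-\frac2q\right)_+},$$
and that $\hat\theta_N$ attains it (Corollary 3). For the squared loss, a source condition with $r\in[1/2,1]$ implies our condition with $q=1/(1-r)$.

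2. We bound a weighted count of the support constraints of a minimum-norm problem by an effective dimension (Lemma 1). This also sharpens Maurey's lemma on approximating a mean by a convex combination of samples (Corollary 1).

3. For every smooth convex loss, with or without noise, we bound the risk of (1) and (2) by the *unpenalized* risk along the population regularization path (Theorems 2 and 3). For a broad class of losses, (2) is minimax optimal when $q\le2$. We also compare SGDIR with regularized empirical risk minimization on every instance (Proposition 1).

4. We give a two-dimensional problem with a bounded multiplier on which unregularized SGD has risk of order at least $1/n$ (Proposition 2). This holds for all stable step sizes, all batch sizes and all averaging weights.

Our results have two limitations. The rates faster than $n^{-2}$ require exact interpolation and use a batch estimator. Also, for the squared loss, our smoothness assumption means that the features are bounded, whereas Kahalé (2026) needs only a fourth-moment condition.

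### 1.2 Other related work

The closest result beyond the squared loss is due to Fercoq, Alacaoglu, Necoara and Cevher (2019). They minimize a strongly convex function under almost sure linear inclusion constraints, assuming a square-integrable dual solution. In our terms, they obtain the rate $n^{-2}\log^2n$ for $q=2$. We know of no earlier rate faster than $n^{-2}$ for general convex losses without a growth condition. For the squared loss, faster rates are available under Gaussian or leverage assumptions on the design (Cui et al. 2021; Long, Peng and Wu 2024). We make no such assumptions.

Several ingredients are classical. Source conditions are interpreted as Lagrange multipliers in inverse problems (Burger and Osher 2004), and inequality (13) below is a variational source condition of the type studied by Miller (2021). Counting support constraints underlies leave-one-out bounds for support vector machines (Vapnik and Chapelle 2000) and the scenario approach (Calafiore and Campi 2005). Li and Long (2002) telescope the norms of successive maximum-margin solutions. The scalar recursion in the proof of Theorem 1 is familiar from greedy approximation (Jones 1992). Recursion (2) is a form of dual averaging (Nesterov 2009), and is related to the method of Tarrès and Yao (2014).

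Section 2 sets out our assumptions. Section 3 gives bounds for individual instances, and Section 4 turns them into rates. Section 5 treats regularized empirical risk minimization, Section 6 proves lower bounds, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Notation and main assumptions

We write $u\otimes v$ for the operator $w\mapsto\langle v,w\rangle u$, and $\|a\|_q$ for the $L^q$ norm of a real random variable $a$. The following assumption is always in force.

**Assumption A1.** The function $f(\cdot,z)$ is nonnegative, convex and differentiable, with an $R^2$-Lipschitz gradient. Moreover, $f$ is measurable in $z$ and $E[f(0,z)]<\infty$.

A standard consequence is
$$\|\nabla f(\theta,z)\|^2\le2R^2f(\theta,z).\tag{3}$$
Set $L^*:=\inf L$ and $\mathcal R(\theta):=L(\theta)-L^*$. For $\lambda>0$, let $\theta^*_\lambda$ be the minimizer of $L(\theta)+\lambda\|\theta\|^2/2$. The map $\lambda\mapsto L(\theta^*_\lambda)$ is nondecreasing.

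**Assumption A2.** The function $L$ has a zero. We denote by $\theta^*$ its zero of minimum norm.

Under A2, the set $C(z):=\{\theta:f(\theta,z)=0\}$ is closed and convex, and contains $\theta^*$ almost surely. By (3) and smoothness,
$$f(\theta,z)\le\tfrac12R^2\|\theta-\theta'\|^2\quad\text{for }\theta'\in C(z).\tag{4}$$
If $v$ is the minimum-norm point of a closed convex set and $\theta$ belongs to that set, then
$$\|\theta-v\|^2\le\|\theta\|^2-\|v\|^2.\tag{5}$$

Under A2, a *certificate* is a triple $(x,b,a)$ of measurable functions of $z$, with values in $\mathcal H\times\mathbb R\times[0,\infty)$, such that $a$ and $ab$ are integrable and, almost surely,
$$\|x\|\le R\qquad\text{and}\qquad C(z)\subseteq\{\theta:\langle x,\theta\rangle\ge b\}.$$
Its *gap* is
$$G:=\|\theta^*-E[ax]\|^2+2E[a(\langle x,\theta^*\rangle-b)].$$
Both terms are nonnegative. The certificate is *exact* if $G=0$. Exactness is the Karush–Kuhn–Tucker (KKT) system for minimizing $\|\theta\|^2/2$ subject to $\theta\in C(z)$ almost surely: $x$ is an inward normal to $C(z)$ at $\theta^*$, and $a$ is the multiplier.

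Expanding the square gives $\|\theta^*\|^2-G=2E[ab]-\|E[ax]\|^2$. This implies the weak duality inequality
$$\|\theta^*\|^2-G-\|\theta\|^2\le2E[a(b-\langle x,\theta\rangle)]\quad\text{for all }\theta\in\mathcal H.\tag{6}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma:=E[x\otimes x]$, and define the effective dimension
$$d_m:=\sum_i\min\Big(1,\frac{m\mu_i}{R^2}\Big)=\min_P\Big\{\operatorname{rank}P+\frac m{R^2}E\|x-Px\|^2\Big\},\tag{7}$$
where $P$ ranges over orthogonal projections of finite rank. Thus $d_m\le\min(m,\dim\mathcal H)$. Certificates serve only in the analysis, and none of our estimators uses them.

### 2.1 Examples

Call a certificate *dominated* if, almost surely, $b-\langle x,\theta\rangle\le\sqrt{2f(\theta,z)}$ for all $\theta$. This property is needed only for gradient methods.

*Squared loss.* Let $z=(\varphi,y)$ with $\|\varphi\|\le R$ and $y=\langle\varphi,\theta^*\rangle$, and let $f=\frac12(y-\langle\varphi,\theta\rangle)^2$. An integrable function $g$ of $z$, with sign $s\in\{-1,1\}$, defines the dominated certificate $(s\varphi,sy,|g|)$. Here $\Sigma=E[\varphi\otimes\varphi]$ and $G=\|\theta^*-E[g\varphi]\|^2$.

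*Interval losses.* Let $f=\frac12\operatorname{dist}(\langle\varphi,\theta\rangle,Y)^2$, where $Y$ is a random closed interval. This covers the squared hinge loss, the squared $\epsilon$-insensitive loss and censored responses. Every certificate with $x\in\{\varphi,-\varphi,0\}$ is dominated.

*Convex feasibility.* Let $f=\frac12\operatorname{dist}(\theta,C(z))^2$ for a random closed convex set $C(z)$, so that $R=1$. Every certificate is dominated.

In all three cases $\sqrt L$ is convex, by Minkowski's inequality.

## 3 Bounding the expected excess risk

### 3.1 The minimum-norm interpolator

A constraint is a *support constraint* if deleting it moves the solution. A minimum-norm problem in $\mathbb R^d$ has at most $d$ of them. In infinite dimension, every constraint can be a support constraint, however fast the spectrum decays. Lemma 1 restores a bound by weighting each constraint by the alignment between its normal and the resulting displacement.

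**Lemma 1.** Let $\langle x_i,\theta\rangle\ge b_i$, $1\le i\le n$, be a feasible system with $\|x_i\|\le1$. Let $v$ be its minimum-norm solution, and let $v^{-i}$ be the minimum-norm solution without constraint $i$. Set $u_i:=v-v^{-i}$ and $w_i:=\langle x_i,u_i\rangle^2/\|u_i\|^2$, with $w_i:=0$ if $u_i=0$. Then
$$(b_i-\langle x_i,v^{-i}\rangle)_+=\sqrt{w_i}\,\|u_i\|,\tag{8}$$
and, for every orthogonal projection $P$ of rank $k$,
$$\sum_{i=1}^nw_i\le16k+64\sum_{i=1}^n\|x_i-Px_i\|^2.\tag{9}$$

The proof, in Appendix A, shows that the KKT multipliers make the matrix $(\langle x_j,u_i\rangle)$ diagonally dominant. Such a matrix cannot be close to one of low rank and moderate norm.

**Theorem 1.** Suppose that A2 holds. For any certificate, $q\in[2,\infty]$ with $\|a\|_q<\infty$, and $m\ge1$, set
$$\varepsilon_m:=G+\frac{8R^2\|a\|_q^2}{m}\Big(\frac{64d_m}{m}\Big)^{1-2/q}.$$
Then
$$E\|\hat\theta_m-\theta^*\|^2\le\|\theta^*\|^2-E\|\hat\theta_m\|^2\le\varepsilon_m\qquad\text{and}\qquad E[L(\hat\theta_N)]\le\frac{R^2\varepsilon_m}{2m}.$$

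*Proof.* Let $(x_i,b_i,a_i)$ be the certificate evaluated at $z_i$. Let $v_t$ be the minimum-norm solution of $\langle x_i,\theta\rangle\ge b_i$, $1\le i\le t$, with $v_0=0$. These constraints relax those defining $\hat\theta_t$, so $\|v_t\|\le\|\hat\theta_t\|\le\|\theta^*\|$. Put
$$\delta_t:=\|\theta^*\|^2-G-E\|v_t\|^2.$$
By (5), $E\|v_t-v_{t-1}\|^2\le\delta_{t-1}-\delta_t$. In particular, $(\delta_t)$ is nonincreasing.

Fix an integer $t\in[m/2,m]$. Apply Lemma 1 to the first $t$ constraints, each divided by $R$, and let $W_t\in[0,1]$ be the weight of the last one. The $t$ weights have the same distribution, because the samples are exchangeable. Taking expectations in (9), with $P$ attaining the minimum in (7), gives
$$E[W_t]\le\frac{16\operatorname{rank}P}{t}+\frac{64}{R^2}E\|x-Px\|^2\le\frac{64d_m}{m}.$$
Hölder's inequality and $W_t\le1$ then yield
$$E[a_t^2W_t]\le V:=\|a\|_q^2(64d_m/m)^{1-2/q}.$$
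Since $z_t$ is independent of $v_{t-1}$, we obtain from (6), (8) and the Cauchy–Schwarz inequality that
$$\delta_{t-1}\le2E\big[a_t(b_t-\langle x_t,v_{t-1}\rangle)_+\big]=2R\,E\big[a_t\sqrt{W_t}\,\|v_t-v_{t-1}\|\big]\le2R\sqrt{V(\delta_{t-1}-\delta_t)}.$$

Suppose that $\delta_m>0$. Then $\delta_{t-1}\delta_t\le\delta_{t-1}^2\le4R^2V(\delta_{t-1}-\delta_t)$, so
$$\frac1{\delta_t}\ge\frac1{\delta_{t-1}}+\frac1{4R^2V}.$$
This holds for at least $m/2$ values of $t$, and hence $\delta_m\le8R^2V/m$. The same bound is trivial if $\delta_m\le0$. Thus $\|\theta^*\|^2-E\|\hat\theta_m\|^2\le G+\delta_m\le\varepsilon_m$, and (5) completes the proof of the first claim.

Finally, $\hat\theta_{t+1}\in C(z_{t+1})$, so (4) and (5) give
$$E[L(\hat\theta_t)]=E[f(\hat\theta_t,z_{t+1})]\le\tfrac12R^2\big(E\|\hat\theta_{t+1}\|^2-E\|\hat\theta_t\|^2\big).$$
Average over $m\le t<2m$ and use $\|\hat\theta_{2m}\|\le\|\theta^*\|$. ∎

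**Remark 1.** The norm of $\hat\theta_{jm}$ is at least that of the interpolator of each of $j$ disjoint blocks of $m$ samples. By (5) and Markov's inequality, $\|\hat\theta_{jm}-\theta^*\|^2\le2\varepsilon_m$ with probability at least $1-2^{-j}$.

**Remark 2.** One interpolation problem suffices. Run $m$ steps of unregularized SGD on fresh samples, starting from $\hat\theta_m$, with $\gamma=1/(2R^2)$. By (12) below, the average of these iterates has expected risk at most $2R^2\varepsilon_m/m$.

Theorem 1 also has a purely geometric consequence.

**Corollary 1.** Let $x_1,\dots,x_m$ be independent copies of a random vector $x$ with $\|x\|\le R$, and define $d_m$ by (7). Then
$$E\big[\operatorname{dist}(E[x],\operatorname{conv}\{x_1,\dots,x_m\})^2\big]\le\frac{2048R^2(1+d_m)}{m^2}.$$

*Proof.* In $\mathcal H\times\mathbb R$, set $x':=(x,R)$, $\theta^*:=E[x']$ and $f(\theta,x):=\frac12\langle x',\theta^*-\theta\rangle_+^2$. Every zero $\theta$ of $L$ satisfies $\langle\theta^*,\theta-\theta^*\rangle\ge0$, so $\theta^*$ is the zero of minimum norm. The certificate $(x',\langle x',\theta^*\rangle,1)$ is exact, with radius $\sqrt2R$ and effective dimension at most $1+d_m$.

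By the KKT conditions, $\hat\theta_m=A(p,R)$ for some $A\ge0$ and some $p$ in the convex hull. Moreover,
$$\|p-E[x]\|\le\|Ap-E[x]\|+R|A-1|\le\sqrt2\|\hat\theta_m-\theta^*\|.$$
Apply Theorem 1 with $q=\infty$. ∎

### 3.2 One pass, with or without noise

The classical analysis of SGD bounds its risk by a multiple of the *penalized* value $L(\theta^*_\lambda)+\lambda\|\theta^*_\lambda\|^2/2$, with $\lambda$ of order $1/(\gamma m)$. The penalty alone prevents rates faster than $1/m$. The next two theorems remove it. Neither uses A2.

**Theorem 2.** Suppose that $m\ge3$, $2\gamma(R^2+\Lambda)\le1$ and $\Lambda\ge\log(m)/(\gamma m)$. Then SGDIR satisfies
$$E[L(\theta_N)]\le\frac{1+2\gamma R^2}{1-\gamma R^2}\,L(\theta^*_\Lambda).$$

This is the counterpart of Lemma 1 of Kahalé (2026) for arbitrary losses. To remove the logarithm, define
$$\psi(\Lambda):=\sup_{\lambda\ge\Lambda}\,(\Lambda/\lambda)^2\,\mathcal R(\theta^*_\lambda).$$

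**Theorem 3.** If $2\gamma R^2\le1$ then, for every $m\ge1$,
$$E[\mathcal R(\bar\eta_m)]\le16\,\psi\Big(\frac4{\gamma m}\Big)+4\gamma R^2L^*.$$

Lemma 2 relates $\psi$ to the regularization path and to certificates.

**Lemma 2.** (i) If $\sqrt{\mathcal R}$ is convex, then $\psi(\Lambda)=\mathcal R(\theta^*_\Lambda)$.

(ii) Under A2, every dominated certificate satisfies $\psi(\Lambda)\le\Lambda G+2\Lambda^2\|a\|_2^2$.

## 4 Convergence results

### 4.1 Capacity and multiplier assumptions

**Assumption Am.** A2 holds, and there is an exact certificate with $\|a\|_q\le S$, where $q\in[1,\infty]$ and $S>0$.

**Assumption Ac.** For this certificate, $\mu_i\le ci^{-\alpha}$ for all $i$, where $\alpha\ge1$ and $c>0$.

Since $\operatorname{tr}\Sigma\le R^2$, Assumption Ac is automatic for $\alpha=1$ and $c=R^2$. For $\alpha>1$, comparison with an integral gives
$$d_m\le\frac{\alpha}{\alpha-1}\Big(\frac{cm}{R^2}\Big)^{1/\alpha}.\tag{10}$$

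**Lemma 3.** For the squared loss, suppose that $\theta^*=\Sigma^rv$ with $1/2\le r\le1$. Then Am holds with $q=1/(1-r)$ and $S=R^{2r-1}\|v\|$.

The converse fails for $r>1/2$. Let $\varphi=\sum_i\sqrt{\mu_i}\,\epsilon_ie_i$, where $(e_i)$ is an infinite orthonormal sequence, $\mu_i>0$, and the $\epsilon_i$ are independent uniform signs. For $\theta^*=\Sigma^{1/2}v$ we can take $g=\sum_i\langle v,e_i\rangle\epsilon_i$. By Khintchine's inequality, Am holds for every finite $q$. Yet $\theta^*$ need not satisfy any source condition with $r>1/2$.

### 4.2 Implications for convergence

**Corollary 2.** Under Am,
$$E[L(\hat\theta_N)]\le256\,R^4S^2\,m^{-3+2/q}\,d_m^{(1-2/q)_+}.$$
If, in addition, $q\le2$, the certificate is dominated and $\gamma=1/(2R^2)$, then $E[L(\bar\eta_m)]\le2176\,R^4S^2m^{-3+2/q}$.

*Proof.* For $q\ge2$, the first bound is Theorem 1 with $G=0$. For $q\le2$, replace $a$ by $a':=a\mathbf 1(a\le A)$, where $A:=Sm^{1/q}$. Exactness gives $a(\langle x,\theta^*\rangle-b)=0$ almost surely. The new certificate therefore satisfies
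$$G'=\|E[ax\mathbf 1(a>A)]\|^2\le R^2(S^qA^{1-q})^2=R^2S^2m^{2/q-2},\qquad\|a'\|_2^2\le S^qA^{2-q}=S^2m^{2/q-1}.$$
The first bound follows from Theorem 1 with exponent $2$. The second follows from Theorem 3 and Lemma 2(ii). ∎

**Corollary 3 (minimax rates).** Let $\mathcal H$ be infinite-dimensional and $n\ge2$. Over all problems satisfying A1, Am and Ac with $c=R^2$, and all estimators based on $n$ samples,
$$\inf_{\hat\theta}\ \sup\ E[L(\hat\theta)]\asymp R^4S^2\,n^{-3+\frac2q+\frac1\alpha\left(1-\frac2q\right)_+},$$
with constants that depend only on $\alpha$. If $\dim\mathcal H=d\le n$ and Ac is dropped, the minimax risk is $R^4S^2n^{-3+2/q}d^{(1-2/q)_+}$, up to absolute constants.

*Proof.* For the upper bounds, use Corollary 2 with $m=\lfloor n/2\rfloor$, together with (10) or $d_m\le\min(m,\dim\mathcal H)$. For the lower bounds, use Theorem 4(i) below with $k=1$ if $q\le2$. If $q>2$, take $k=\lfloor n^{1/\alpha}\rfloor$ in the first case and $k=d$ in the second. ∎

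Theorem 3 also gives rates in the presence of noise. Suppose that $\mathcal R(\theta^*_\lambda)\le K\lambda^p$ for all $\lambda>0$, where $0<p\le2$. Then $\psi(\Lambda)\le K\Lambda^p$. Choose $\gamma$ so that $4/(\gamma m)=\max\{8R^2/m,(R^2L^*/(Km))^{1/(p+1)}\}$. This yields
$$E[\mathcal R(\bar\eta_m)]=O\bigg(K\Big(\frac{R^2}{m}\Big)^p+K^{\frac1{p+1}}\Big(\frac{R^2L^*}{m}\Big)^{\frac p{p+1}}\bigg).\tag{11}$$

### 4.3 Relation with previous work

Consider the squared loss with $\theta^*=\Sigma^rv$. For $1/2\le r\le1$, Lemma 3 and Corollary 2 give the rate $m^{-2r-1+(2r-1)/\alpha}$. For $0\le r\le1/2$, take $g=\langle\varphi,(\Sigma+\lambda)^{-1}\theta^*\rangle$ with $\lambda=R^2/m$. Then $G\le\lambda^{2r}\|v\|^2$ and $\|g\|_2^2\le\lambda^{2r-1}\|v\|^2$, so Theorem 1 gives the rate $m^{-2r-1}$. These are the exponents in Corollary 1 of Kahalé (2026), without the logarithms. The value $r=1$, at which his bounds saturate, corresponds to a bounded multiplier.

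If $L$ has a minimizer of norm $B$, then (11) applies with $p=1$ and $K=B^2/2$. This is the bound of Srebro, Sridharan and Tewari (2010). For $p=2$, their rate $m^{-1}+(L^*/m)^{1/2}$ improves to $m^{-2}+(L^*/m)^{2/3}$.

For the distance in Corollary 1, Maurey's lemma (Pisier 1981) gives $R/\sqrt m$. This distance is the error of kernel quadrature with random nodes and positive weights (see Hayakawa, Oberhauser and Lyons 2022). Hayakawa (2026) bounds it by a quantity of order $d/m$ in dimension $d$. Our bound is of order $R\sqrt{1+d_m}/m$ in any dimension.

## 5 Comparison with regularized empirical risk minimization

Let $\tilde\theta_\lambda$ be the minimizer of $n^{-1}\sum_{i=1}^nf(\theta,z_i)+\lambda\|\theta\|^2/2$. For the squared loss, this is ridge regression.

**Proposition 1.** For all $n\ge1$ and $\lambda>0$, we have $L(\theta^*_{\lambda/2})\le2E[L(\tilde\theta_\lambda)]$. Consequently, if $m\ge9$, $\gamma=1/(4R^2)$ and $\Lambda=\log(m)/(\gamma m)$, then
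$$E[L(\theta_N)]\le4E[L(\tilde\theta_\lambda)]\qquad\text{for every }\lambda\ge8R^2\log(m)/m.$$

*Proof.* Set $u:=\theta^*_{\lambda/2}$. Comparing the empirical objective at $\tilde\theta_\lambda$ and at $u$, and using $f\ge0$, gives $\frac\lambda2E\|\tilde\theta_\lambda\|^2\le L(u)+\frac\lambda2\|u\|^2$. By the definition of $u$,
$$L(u)+\tfrac\lambda4\|u\|^2\le E[L(\tilde\theta_\lambda)]+\tfrac\lambda4E\|\tilde\theta_\lambda\|^2\le E[L(\tilde\theta_\lambda)]+\tfrac12L(u)+\tfrac\lambda4\|u\|^2.$$
This proves the first claim. Theorem 2 gives $E[L(\theta_N)]\le2L(\theta^*_\Lambda)\le2L(\theta^*_{\lambda/2})$, and the second claim follows. ∎

Under A2 this compares excess risks, and extends the noiseless constant-factor comparison of Kahalé (2026) to all smooth convex losses. With noise, it compares total risks only.

## 6 Lower bounds

Our minimax lower bound uses a one-hot design, following Jain et al. (2018) and Kahalé (2026).

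**Theorem 4.** Let $n\ge2$, and let $\hat\theta$ be any estimator based on $n$ samples.

(i) Let $1\le k\le\min(n,\dim\mathcal H)$. There is a least-squares problem satisfying A1 and Am, whose operator $\Sigma$ has $k$ nonzero eigenvalues, all equal to $R^2/n$, and for which
$$E[L(\hat\theta)]\ge\tfrac18R^4S^2n^{-3+2/q}k^{1-2/q}.$$

(ii) Let $\Psi>0$ be nondecreasing, with $\Psi(\lambda)/\lambda^2$ nonincreasing. There is a least-squares problem satisfying A1 and A2, with $L(\theta^*_\lambda)\le\Psi(\lambda)$ for all $\lambda>0$, for which $E[L(\hat\theta)]\ge\Psi(R^2/n)/4$.

*Proof.* Let $e_1,\dots,e_k$ be orthonormal. Let $\varphi=Re_j$ with probability $1/n$ for each $j\le k$, and let $\varphi=0$ otherwise. Draw independent uniform signs $\epsilon_j$, and set $\theta^*=\delta\sum_j\epsilon_je_j$, where $\delta>0$. Then
$$L(\theta)=\frac{R^2}{2n}\sum_{j=1}^k(\langle\theta,e_j\rangle-\delta\epsilon_j)^2.$$
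With probability $(1-1/n)^n\ge1/4$, the vector $Re_j$ is absent from the sample. Given this event, the data are independent of $\epsilon_j$, so the $j$-th square has mean at least $\delta^2$. Hence $E[L(\hat\theta)]\ge R^2k\delta^2/(8n)$ for some choice of signs.

For (i), set $g=n\delta\epsilon_j/R$ when $\varphi=Re_j$, and $g=0$ when $\varphi=0$. Then $E[g\varphi]=\theta^*$ and $\|g\|_q=(k/n)^{1/q}n\delta/R$. Choose $\delta$ so that this norm equals $S$.

For (ii), take $k=1$ and $\mu=R^2/n$, and choose $\delta$ so that $\mu\delta^2/2=\Psi(\mu)$. Then $L(\theta^*_\lambda)=\Psi(\mu)\lambda^2/(\mu+\lambda)^2\le\Psi(\lambda)$. ∎

On the class in (ii), we have $\psi\le\Psi$. Theorem 3 with $\gamma=1/(2R^2)$ therefore gives $E[L(\bar\eta_n)]\le1024\Psi(R^2/n)$. Thus recursion (2) is minimax optimal for all these classes simultaneously.

The next result shows that no schedule can substitute for the shrinkage in (1) and (2).

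**Proposition 2.** For each $n\ge3$, there is a problem on $\mathbb R^2$ satisfying A1 and A2 with $R^2=2$, which has a dominated exact certificate with $a\le3$, and for which the following holds. Run unregularized mini-batch SGD from $0$ on $n$ samples, using each sample at most once. The step sizes, which lie in $[0,2/R^2]$, and the batch sizes may depend on earlier batches. Then every convex combination $\bar\theta$ of the iterates satisfies $E[L(\bar\theta)]\ge1/(5000n)$.

On this problem, Corollary 2 gives $O(n^{-2})$ for recursion (2) and $O(n^{-3})$ for the interpolator.

Recursions (1) and (2) cannot themselves improve on $n^{-2}$ uniformly under Am. To see this, take $\mathcal H=\mathbb R$, the squared loss, a constant feature $\varphi=R/\sqrt{2n}$, and $\theta^*=S\varphi$. Then Am holds with $q=\infty$. If $\gamma\le1/R^2$, the first $n$ iterates stay in $[0,\theta^*/2]$, so their risk is at least $R^4S^2/(32n^2)$.

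## 7 Conclusion

The fast noiseless rates known for least squares do not depend on the loss being quadratic. They follow from the integrability of a Lagrange multiplier and the effective dimension of the constraint normals. Under these two conditions, we have determined the minimax risk for smooth convex losses up to constants, at every rate between $n^{-1}$ and $n^{-3}$. For dominated certificates, one pass of SGD with decaying regularization is optimal when $q\le2$, and the regularization is necessary.

Two questions remain open. We do not know whether the rates for $q>2$ can be attained in one pass while storing only a few vectors. We also do not know how these rates deteriorate, for general losses, when interpolation is only approximate.

## Appendix A. Proof of Lemma 1

The constraints are affine and finite in number, so the KKT conditions characterize $v$. There are $\nu_j\ge0$ such that
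$$v=\sum_j\nu_jx_j\qquad\text{and}\qquad\nu_j(\langle x_j,v\rangle-b_j)=0\ \text{ for all }j.$$

If $u_i=0$, both sides of (8) vanish. Suppose that $u_i\ne0$. Then $\nu_i>0$, since otherwise $v$ would satisfy the KKT conditions without constraint $i$. Hence $\langle x_i,v\rangle=b_i$. Also, $v^{-i}$ violates constraint $i$, since otherwise it would equal $v$. Therefore
$$r_i:=\langle x_i,u_i\rangle=b_i-\langle x_i,v^{-i}\rangle>0,$$
which proves (8).

*Diagonal dominance.* Still assuming $u_i\ne0$, let $j\ne i$ satisfy $\nu_j>0$. Then $\langle x_j,u_i\rangle=b_j-\langle x_j,v^{-i}\rangle\le0$. Since $\|v^{-i}\|\le\|v\|$, we also have $\sum_j\nu_j\langle x_j,u_i\rangle=\langle v,v-v^{-i}\rangle\ge0$. It follows that
$$\sum_{j\ne i}\nu_j|\langle x_j,u_i\rangle|\le\nu_ir_i.$$

*A lower bound on eigenvalues.* Set $\tau_i:=\|x_i-Px_i\|$. For $s\in(0,1)$, let
$$J_s:=\{i:\ w_i>s\text{ and }w_i>64\tau_i^2\},$$
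and suppose that $\ell:=|J_s|\ge1$. Consider the $\ell\times\ell$ matrix $M_{ji}:=\langle x_j,u_i\rangle/r_i$, indexed by $J_s$. It is similar to the matrix $(\nu_jM_{ji}/\nu_i)$. The latter has unit diagonal, and in each column the absolute values of its off-diagonal entries sum to at most $1$.

By Gershgorin's theorem, the eigenvalues $\zeta_1,\dots,\zeta_\ell$ of $M$ have modulus at most $2$. Their sum is $\ell$. Thus
$$\sum_{l}|\zeta_l|^{1/2}\ge\frac1{\sqrt2}\sum_l|\zeta_l|\ge\frac\ell{\sqrt2}.$$

*An upper bound from singular values.* Define $X:\mathcal H\to\mathbb R^{J_s}$ by $(X\theta)_j=\langle x_j,\theta\rangle$, and let $U:\mathbb R^{J_s}\to\mathcal H$ have columns $u_i/r_i$. Then $M=XU$ has the same nonzero eigenvalues, with multiplicities, as
$$T:=UX=\sum_{i\in J_s}r_i^{-1}u_i\otimes x_i.$$

For an operator $A$ of finite rank, let $\Phi(A)$ be the sum of the square roots of its singular values, and let $\|A\|_*$ be its trace norm. We use three facts:

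- Weyl's majorant theorem gives $\sum_l|\zeta_l|^{1/2}\le\Phi(T)$ (Bhatia 1997, Theorem II.3.6).
- Rotfel'd's theorem gives $\Phi(A+B)\le\Phi(A)+\Phi(B)$ (Bhatia 1997, Theorem IV.2.14).
- The Cauchy–Schwarz inequality gives $\Phi(A)^2\le\operatorname{rank}(A)\|A\|_*$.

The operators $TP$ and $T(I-P)$ have rank at most $k$ and $\ell$, respectively. As $\|u_i\|/r_i=w_i^{-1/2}$,
$$\|TP\|_*\le\sum_{i\in J_s}w_i^{-1/2}\le\frac{\ell}{\sqrt s},\qquad\|T(I-P)\|_*\le\sum_{i\in J_s}\tau_iw_i^{-1/2}\le\frac\ell8.$$
Combining these bounds,
$$\frac\ell{\sqrt2}\le\Phi(TP)+\Phi(T(I-P))\le\Big(\frac{k\ell}{\sqrt s}\Big)^{1/2}+\frac\ell{2\sqrt2}.$$
Hence $|J_s|\le8k/\sqrt s$. This is also true when $J_s$ is empty.

*Summation.* Since $w_i\le1$,
$$\sum_{i:\,w_i>64\tau_i^2}w_i=\int_0^1|J_s|\,ds\le16k.$$
The remaining indices contribute at most $64\sum_i\tau_i^2$, which proves (9). ∎

## Appendix B. Proof of Theorem 2

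We combine a standard contraction estimate (see Needell, Srebro and Ward 2016) with the observation that (3) controls both of its terms. Set $u:=\theta^*_\Lambda$ and $h(\theta,z):=\nabla f(\theta,z)+\Lambda\theta$. Since $\nabla L(u)=-\Lambda u$, the vector $h(u,z)$ is centered. Its second moment $\sigma^2$ satisfies
$$\sigma^2+\Lambda^2\|u\|^2=E\|\nabla f(u,z)\|^2\le2R^2L(u).$$

Fix $\theta$ and put $Q:=E\langle h(\theta,z)-h(u,z),\theta-u\rangle$. Strong convexity gives $Q\ge\Lambda\|\theta-u\|^2$. Cocoercivity gives $E\|h(\theta,z)-h(u,z)\|^2\le(R^2+\Lambda)Q$. Therefore
$$E\|\theta-\gamma h(\theta,z)-u\|^2\le\|\theta-u\|^2-2\gamma Q+2\gamma^2(R^2+\Lambda)Q+2\gamma^2\sigma^2\le(1-\gamma\Lambda)\|\theta-u\|^2+2\gamma^2\sigma^2.$$
We have $(1-\gamma\Lambda)^m\le1/m\le\gamma\Lambda$. Iterating over the first $m$ steps thus gives
$$E\|\theta_m-u\|^2\le\gamma\Lambda\|u\|^2+\frac{2\gamma\sigma^2}{\Lambda}\le\frac{4\gamma R^2}{\Lambda}L(u).$$

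For $t\ge m$, convexity and (3) show that
$$E\|\theta_{t+1}-u\|^2\le E\|\theta_t-u\|^2-2\gamma\big(E[L(\theta_t)]-L(u)\big)+2\gamma^2R^2E[L(\theta_t)].$$
Summing over $m\le t<2m$ gives
$$(1-\gamma R^2)E[L(\theta_N)]\le L(u)+\frac{E\|\theta_m-u\|^2}{2\gamma m}.\tag{12}$$
Inequality (12) holds for any fixed $u$ and any square-integrable $\theta_m$ independent of the later samples. In the present case, its last term is at most $2R^2L(u)/(\Lambda m)\le2\gamma R^2L(u)$. ∎

## Appendix C. Proof of Theorem 3

Set $\Lambda:=4/(\gamma m)$, $u:=\theta^*_\Lambda$ and $\psi:=\psi(\Lambda)$. We first show that
$$\|u\|^2-\|\theta\|^2\le\frac4\Lambda\sqrt{\psi\,\mathcal R(\theta)}\quad\text{for all }\theta\in\mathcal H.\tag{13}$$
For $\tau>0$, let $\chi(\tau):=\min_\theta\{\|\theta\|^2+2\tau\mathcal R(\theta)\}$. This function is concave and nondecreasing, with supergradient $2\mathcal R(\theta^*_{1/\tau})$ at $\tau$. For $\tau\le1/\Lambda$, this supergradient is at most $2\psi/(\Lambda\tau)^2$. Integration gives $\chi(1/\Lambda)\le\chi(\tau)+2\psi/(\Lambda^2\tau)$, and monotonicity extends this to all $\tau>0$. Hence
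$$\|u\|^2\le\chi(1/\Lambda)\le\|\theta\|^2+2\tau\mathcal R(\theta)+\frac{2\psi}{\Lambda^2\tau}.$$
Taking the infimum over $\tau$ proves (13).

Now set $g_t:=\nabla f(\eta_t,z_t)$, $y_t:=\eta_t-\gamma g_t$ and $D(\theta):=\|\theta\|^2-2\langle\theta,u\rangle$. Then
$$t^2D(\eta_t)-t^2D(y_t)=t^2\big(2\gamma\langle g_t,\eta_t-u\rangle-\gamma^2\|g_t\|^2\big).$$
Since $t^2y_t=(t+1)^2\eta_{t+1}$ and $(t+1)^4/t^2\ge(t+1)^2+2t+1$,
$$t^2D(y_t)\ge(t+1)^2D(\eta_{t+1})+(2t+1)\|\eta_{t+1}\|^2.$$
Use this for $t<m$, and use $D(y_m)\ge-\|u\|^2$ for the last step. As $\eta_1=0$ and $m^2=\sum_{t=1}^m(2t-1)$, summation gives
$$\sum_{t=1}^mt^2\big(2\gamma\langle g_t,\eta_t-u\rangle-\gamma^2\|g_t\|^2\big)\le\sum_{t=1}^m(2t-1)\big(\|u\|^2-\|\eta_t\|^2\big).$$

Let $A:=\sum_{t=1}^mt^2\ge m^3/3$ and $B:=A^{-1}\sum_{t=1}^mt^2E[\mathcal R(\eta_t)]$. Take expectations and divide by $2\gamma A$. On the left, use convexity and (3). On the right, use (13) and the Cauchy–Schwarz inequality. We obtain
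$$(1-\gamma R^2)B-\gamma R^2L^*-\mathcal R(u)\le\frac{m\sqrt\psi}{A}\sum_{t=1}^mt\sqrt{E[\mathcal R(\eta_t)]}\le\sqrt{3\psi B}\le\frac B4+3\psi.$$
Since $\mathcal R(u)\le\psi$ and $\gamma R^2\le1/2$, it follows that $B\le16\psi+4\gamma R^2L^*$. By convexity, $E[\mathcal R(\bar\eta_m)]\le B$. ∎

## Appendix D. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* (i) Write $s_\lambda:=\mathcal R(\theta^*_\lambda)^{1/2}$. Convexity of $\sqrt{\mathcal R}$ and the identity $\nabla\mathcal R(\theta^*_\lambda)=-\lambda\theta^*_\lambda$ give
$$\langle\theta^*_\lambda,\theta^*_\lambda-\theta\rangle\le\frac{2s_\lambda}\lambda\big(\sqrt{\mathcal R(\theta)}-s_\lambda\big).$$
This also holds when $s_\lambda=0$, because the gradient then vanishes. Let $\lambda\ge\Lambda$. Apply the inequality at $\theta=\theta^*_\Lambda$, and add the version with $\lambda$ and $\Lambda$ exchanged. This gives
$$0\le\|\theta^*_\lambda-\theta^*_\Lambda\|^2\le2(s_\lambda-s_\Lambda)\Big(\frac{s_\Lambda}\Lambda-\frac{s_\lambda}\lambda\Big).$$
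Thus $s_\lambda/\lambda\le s_\Lambda/\Lambda$ if $s_\lambda>s_\Lambda$. The same inequality is immediate otherwise.

(ii) Put $\rho:=L(\theta^*_\lambda)$. The definition of $\theta^*_\lambda$, inequality (6) and domination yield
$$\rho\le\frac\lambda2\big(\|\theta^*\|^2-\|\theta^*_\lambda\|^2\big)\le\frac{\lambda G}2+\lambda\|a\|_2\sqrt{2\rho}\le\frac{\lambda G}2+\lambda^2\|a\|_2^2+\frac\rho2.$$
So $\rho\le\lambda G+2\lambda^2\|a\|_2^2$. Multiply by $(\Lambda/\lambda)^2$ and take the supremum over $\lambda\ge\Lambda$. ∎

*Proof of Lemma 3.* Let $(e_i)$ be orthonormal eigenvectors for the positive eigenvalues of $\Sigma$. For $\xi\in\mathbb C^k$ and $0\le\operatorname{Re}\zeta\le1$, set
$$T_\zeta\xi:=\sum_{i\le k}\mu_i^{-\zeta/2}\xi_i\langle\varphi,e_i\rangle.$$
This family is analytic and bounded in the strip. If $\operatorname{Re}\zeta=0$, then $\|T_\zeta\xi\|_\infty\le R\|\xi\|$. If $\operatorname{Re}\zeta=1$, then $\|T_\zeta\xi\|_2=\|\xi\|$. The interpolation theorem of Stein (1956) therefore gives $\|T_\zeta\xi\|_{2/\zeta}\le R^{1-\zeta}\|\xi\|$ for real $\zeta\in[0,1]$.

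Take $\zeta=2-2r$. The bound does not depend on $k$, so the series
$$g:=\sum_i\mu_i^{r-1}\langle v,e_i\rangle\langle\varphi,e_i\rangle$$
converges in $L^q$, and $\|g\|_q\le R^{2r-1}\|v\|$. Finally, $E[g\varphi]=\Sigma^rv=\theta^*$, so the certificate defined by $g$ is exact. ∎

## Appendix E. Proof of Proposition 2

Let $z=(x,b)$ and $f(\theta,z)=\frac12(b-\langle x,\theta\rangle)_+^2$. Set $p:=(1-1/n)/2\ge1/3$, and let $z$ have the following distribution.

| Type | $x$ | $b$ | Probability |
|---|---|---|---|
| 1 | $(1,0)$ | $1$ | $p$ |
| 2 | $(1,1)$ | $1$ | $p$ |
| 3 | $(0,-1)$ | $0$ | $1/n$ |

Then $\theta^*=(1,0)$. Taking $a=1/p$ on type 1, and $a=0$ otherwise, gives a dominated exact certificate.

Condition on the event that type 3 is never sampled, which has probability at least $1/4$. The samples are then independent and uniform on types 1 and 2. Write the iterates as $(X_t,Y_t)$. Since the step sizes $\gamma_t$ lie in $[0,1]$, induction shows that both coordinates are nondecreasing and that $0\le Y_t\le X_t\le1$.

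Set $Z_t:=X_t-3Y_t\ge-2$, and let $T$ be the first time at which $X_t+2Y_t>1$. For $t<T$, the conditional mean of $Z_{t+1}-Z_t$ is
$$\tfrac12\gamma_t\big[(1-X_t)-2(1-X_t-Y_t)\big]=\tfrac12\gamma_t(X_t+2Y_t-1)\le0.$$
Thus $Z_{t\wedge T}+2$ is a nonnegative supermartingale started at $2$. By the maximal inequality, with probability at least $1/5$ we have $Z_t<1/2$ for all $t\le T$.

On this event, if $T$ is finite, then $5Y_T=X_T+2Y_T-Z_T>1/2$. Hence $Z_t\le1-3Y_T<7/10$ for $t\ge T$. Every convex combination $(X,Y)$ of the iterates therefore satisfies $(1-X)+3Y\ge3/10$. As $p\ge1/n$, the Cauchy–Schwarz inequality gives
$$L(X,Y)\ge\frac{(1-X)^2+Y^2}{2n}\ge\frac{9}{2000n}.$$
This occurs with probability at least $1/20$, which proves the claim. ∎
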